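# Simpler Convergence Proofs for Projection onto Minkowski Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange, Won and Xu showed that block descent projects an exterior point onto the Minkowski sum of two convex sets at a linear rate when one summand is strongly convex. The usual proof shows that a projection operator is a contraction and then studies a fixed point. We obtain the rate from the convexity of a distance function at three collinear points, with no Lipschitz estimate and no fixed point. The bound is global and explicit. We also reprove their convergence theorem for nonconvex subanalytic sets. There a single analytic arc replaces the Kurdyka–Łojasiewicz inequality, its uniformization, subdifferential calculus, and the analysis of limit points.

## 1. Introduction

Many penalties in statistical learning, including the overlapping group lasso, are sums of support functions. By duality, evaluating the proximal map of such a penalty amounts to projecting onto a Minkowski sum. For two nonempty closed sets $A,B\subset\mathbb R^d$ and a point $x$, the problem is

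$$
\min_{a\in A,\ b\in B} f(a,b),\qquad f(a,b)=\tfrac12\|x-a-b\|^2, \tag{P}
$$

where the norm is Euclidean. Lange et al. (2019) solve (P) by updating one summand at a time. Given a viscosity $\rho\ge0$ and arbitrary initial values, their algorithm is

$$
\begin{aligned}
b_{n+1}&\in\operatorname*{argmin}_{b\in B}\ f(a_n,b)+\tfrac\rho2\|b-b_n\|^2,\\
a_{n+1}&\in\operatorname*{argmin}_{a\in A}\ f(a,b_{n+1})+\tfrac\rho2\|a-a_n\|^2 .
\end{aligned}\tag{1}
$$

Each line is a projection onto one summand. We write $y_n=(a_n,b_n)$.

**Convex summands.** Their main result, Theorem 2.1, concerns $\rho=0$. It gives a linear rate when $x\notin A+B$, both sets are convex, and one is strongly convex. The shortest earlier proof known to us rests on the contraction estimate of Balashov & Golubev (2012). We instead enclose the strongly convex summand in a ball and follow the residual along a line determined by its center.

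**Nonconvex summands.** Their Theorem 3.1 concerns $\rho>0$. It gives convergence to a critical point when both sets are subanalytic and one is bounded. Its proof follows the Kurdyka–Łojasiewicz (KL) method of Attouch et al. (2010). We instead compare each step of the algorithm with the shortest step that ends at the same objective value.

Sections 2 and 3 prove the two theorems under their original hypotheses and with their original numbers. The sections are independent, and neither uses a result of Lange et al. Section 4 compares the proofs with earlier ones and identifies the borrowed ideas. Section 5 gives a consequence and two examples.

## 2. Projections for Convex Summands

We use two elementary facts about a nonempty closed convex set $C$. First, $\operatorname{dist}(\cdot,C)$ is a convex function. Second, if $p=P_C(z)$ is the projection of $z$ and $c\in C$, then

$$
\langle z-p,\,c-p\rangle\le0,
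\qquad\text{equivalently}\qquad
\|c-p\|^2\le\|z-c\|^2-\|z-p\|^2. \tag{2}
$$

**Definition 2.1.** For $\alpha>0$, the set $C$ is *$\alpha$-strongly convex* if, for all $p,c\in C$ and $\gamma\in[0,1]$, it contains the closed ball with center $(1-\gamma)p+\gamma c$ and radius $\gamma(1-\gamma)\frac\alpha2\|c-p\|^2$.

In this section $A$ and $B$ are closed and convex and $\rho=0$, so that (1) reads

$$
b_{n+1}=P_B(x-a_n),\qquad a_{n+1}=P_A(x-b_{n+1}). \tag{3}
$$

Put $R=1/\alpha$, $\delta=\operatorname{dist}(x,A+B)$ and $r_n=\|x-a_n-b_n\|$.

### 2.1. Three Collinear Points and Linear Convergence

Strong convexity enters only through the classical supporting ball (Vial, 1982; Polovinkin, 1996).

**Lemma 2.1.** *Let $A$ be $\alpha$-strongly convex, $z\notin A$, $a=P_A(z)$ and $e=(z-a)/\|z-a\|$. Then every point of $A$ is within distance $R$ of $o=a-Re$.*

*Proof.* If $a+u\in A$, then $a+\gamma u+\gamma(1-\gamma)\frac\alpha2\|u\|^2e\in A$. Insert this point in (2), divide by $\gamma$, and let $\gamma\downarrow0$. The result is $2R\langle e,u\rangle+\|u\|^2\le0$, that is, $\|u+Re\|\le R$. $\square$

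The rate comes from the following observation.

**Lemma 2.2.** *Let $A$ be $\alpha$-strongly convex, $b\in B$, $a=P_A(x-b)$ and $r=\|x-a-b\|>0$. Then*

$$
\operatorname{dist}(x-a,B)\ \le\ \frac{r}{r+R}\,(\delta+R)\ =\ \delta+\frac{r-\delta}{1+\alpha r}. \tag{4}
$$

*Proof.* Take $e$ and $o$ from Lemma 2.1 with $z=x-b$, and consider the collinear points

$$
b,\qquad x-a=b+re,\qquad x-o=b+(r+R)e .
$$

The convex function $\operatorname{dist}(\cdot,B)$ vanishes at the first point. At the third it is at most $\delta+R$, because $\|x-o-b'\|\le\|x-a'-b'\|+R$ for all $a'\in A$ and $b'\in B$. Convexity gives (4) at the second. $\square$

**Theorem 2.1.** *Suppose that $x\notin A+B$ and that $A$ or $B$ is $\alpha$-strongly convex. Then $q=1/(1+\alpha\delta)<1$. From any initial value, the iterates (3) converge linearly to a pair $y^*=(a^*,b^*)$ whose sum is the point of $A+B$ closest to $x$. For every $n\ge1$,*

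$$
r_{n+1}-\delta\le q\,(r_n-\delta),
\qquad
\|y_n-y^*\|\le\frac{r_1\,q^{(n-1)/2}}{1-\sqrt q}.
$$

*Proof.* The strongly convex summand is not all of $\mathbb R^d$, so it is compact by Lemma 2.1. Hence $A+B$ is closed and $\delta>0$.

Both updates in (3) keep the residual norm at least $\delta$, and neither increases it. By Lemma 2.2, the update that follows a projection onto the strongly convex summand multiplies the excess over $\delta$ by at most $q$. (If that summand is $B$, exchange the names of the sets in the lemma.) This proves the first bound.

Applying (2) to the two updates and adding gives

$$
\|y_{n+1}-y_n\|^2\le r_n^2-r_{n+1}^2\le(r_1+\delta)(r_n-\delta)\le r_1^2\,q^{n-1}.
$$

Summing a geometric series yields a limit $y^*\in A\times B$ and the second bound. Finally, $\|x-a^*-b^*\|=\lim r_n=\delta$. $\square$

### 2.2. Contraction of Each Summand

The main theorem is now proved. The argument of Lange et al. also shows that, near the limit, $\|a_n-a^*\|$ shrinks by a fixed factor in each iteration. The same three points give this refinement globally.

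**Proposition 2.1.** *In the setting of Theorem 2.1, for every $n\ge1$,*

$$
\|a_{n+1}-a^*\|^2\le q\,\|a_n-a^*\|^2,\qquad
\|b_{n+1}-b^*\|^2\le q\,\|b_n-b^*\|^2 .
$$

*Proof.* Optimality gives $a^*=P_A(x-b^*)$ and $b^*=P_B(x-a^*)$. Say $A$ is strongly convex, and use the notation of Lemma 2.2. The function

$$
g(t)=\|b+te-b^*\|^2-(t-r+\delta)^2
$$

is affine, because the terms in $t^2$ cancel. Since $\|x-o-b^*\|\le\delta+R$, we have $g(r+R)\le0$. Using (2) at $z=x-b^*$ and then interpolating,

$$
\|a-a^*\|^2\le g(r)\le\frac{R}{r+R}\,g(0)\le q\,\|b-b^*\|^2 .
$$

Thus the update of the strongly convex summand multiplies the squared error by at most $q$. The other update does not increase it, as convex projections are nonexpansive. The case of $B$ is symmetric. $\square$

## 3. Projections for Possibly Nonconvex Summands

Now let $\rho>0$, and let $A$ and $B$ be closed. Ties in (1) may be broken arbitrarily. After discarding the initial value we may assume $y_0\in A\times B$. Put $s_n=\|y_n-y_{n-1}\|$. Comparing each minimizer in (1) with the point it replaces gives

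$$
\tfrac\rho2\,s_{n+1}^2\le f(y_n)-f(y_{n+1}). \tag{5}
$$

We use two foundational facts about subanalytic sets. See Bierstone & Milman (1988) for the theory and Valette (2025, Theorem 2.1.4 and Lemma 2.2.3) for a recent account.

* **Definability.** Semialgebraic sets and bounded subanalytic sets are globally subanalytic. So is every set defined from finitely many of them by Boolean operations and quantifiers over real variables.
* **Curve selection.** If $T$ is globally subanalytic and $z\in\overline T$, there is a real analytic arc $\gamma$, defined near $0$, with $\gamma(0)=z$ and $\gamma(t)\in T$ for all small $t>0$.

**Definition 3.1.** A *step* is a pair of points $y=(a,b)$ and $y^+=(a^+,b^+)$ in $A\times B$ such that (1) permits the move from $y$ to $y^+$. Its *length* is $\|y^+-y\|$ and its *level* is $f(y^+)$.

**Lemma 3.1.** *Along a differentiable curve of steps $(y(t),y^+(t))$ on an open interval,*

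$$
\frac{d}{dt}f(y^+)\le(1+\rho)\,\|y^+-y\|\,\|\dot y^+\| .
$$

*Proof.* Fix $t$ and freeze the two objectives in (1) at that time. The curves $b^+(\cdot)$ and $a^+(\cdot)$ stay in $B$ and $A$ and pass through minimizers at time $t$. The derivatives of the frozen objectives along them therefore vanish:

$$
\langle x-a-b^+,\dot b^+\rangle=\rho\langle b^+-b,\dot b^+\rangle,
\qquad
\langle x-a^+-b^+,\dot a^+\rangle=\rho\langle a^+-a,\dot a^+\rangle .
$$

Hence

$$
\frac d{dt}f(y^+)=-\langle x-a^+-b^+,\ \dot a^++\dot b^+\rangle
=\langle a^+-a,\dot b^+\rangle-\rho\langle y^+-y,\dot y^+\rangle,
$$

and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 3.1.** *Let $A$ and $B$ be closed and subanalytic, with at least one of them bounded. From any initial value, the iterates (1) satisfy $\sum_n s_n<\infty$. Their limit $y^*$ obeys*

$$
f(y)\ge f(y^*)-\tfrac{1+\rho}2\,\|y-y^*\|^2\qquad\text{for all }y\in A\times B. \tag{6}
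$$

*In particular, $y^*$ is critical: zero is a Fréchet subgradient at $y^*$ of the function equal to $f$ on $A\times B$ and to $+\infty$ elsewhere.*

*Proof.* By (5), $f(y_n)$ decreases to a limit $\bar f$. Thus $a_n+b_n$ is bounded, and so are $a_n$ and $b_n$. In proving $\sum s_n<\infty$ we may take $A$ and $B$ compact, since the sequence still satisfies (1) after both sets are intersected with a large closed ball. We may also assume $f(y_n)>\bar f$ for all $n$, since otherwise (5) makes the sequence eventually constant.

Let $T$ consist of the steps of level greater than $\bar f$ that are shortest among all steps of their level. By definability, $T$ is globally subanalytic. The set of all steps is compact, being defined in $(A\times B)^2$ by non-strict continuous inequalities. So $T$ contains a step of level $f(y_n)$ for each $n\ge1$, and these accumulate at a step of level $\bar f$.

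Select an analytic arc $(y(t),y^+(t))$ that starts at this step and enters $T$, and put $h(t)=f(y^+(t))$. After replacing $t$ by $t^2$,

$$
h(t)=\bar f+ct^p+\cdots\qquad\text{with } c>0,\ p\ge2 .
$$

Hence $h$ is strictly increasing and convex on some interval $[0,\varepsilon]$ within the domain of the arc. Let $L$ bound $(1+\rho)\|\dot y^+\|$ there.

For all $n$ from some $N\ge1$ on, define $t_n\in(0,\varepsilon)$ by $h(t_n)=f(y_n)$. These numbers are nonincreasing. The step at time $t_n$ is no longer than $(y_{n-1},y_n)$, which has the same level. Lemma 3.1 therefore gives $h'(t_n)\le Ls_n$. By (5) and the convexity of $h$,

$$
\tfrac\rho2\,s_{n+1}^2\le h(t_n)-h(t_{n+1})\le L\,s_n\,(t_n-t_{n+1}).
$$

The arithmetic–geometric mean inequality turns this into

$$
2s_{n+1}\le s_n+\tfrac{2L}\rho\,(t_n-t_{n+1}).
$$

Summing from $n=N$ to $M$ gives $\sum_{n=N}^M s_{n+1}\le s_N+2Lt_N/\rho$ for every $M$. Thus $\sum s_n<\infty$, and $y_n$ converges to some $y^*=(a^*,b^*)$.

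Return to the original sets and fix $(a,b)\in A\times B$. Passing to the limit in the minimality conditions (1) gives

$$
f(y^*)\le f(a^*,b)+\tfrac\rho2\|b-b^*\|^2,\qquad
f(y^*)\le f(a,b^*)+\tfrac\rho2\|a-a^*\|^2 .
$$

Add these inequalities and use

$$
f(a^*,b)+f(a,b^*)=f(a,b)+f(y^*)-\langle a-a^*,b-b^*\rangle .
$$

Since $|\langle a-a^*,b-b^*\rangle|\le\frac12\|y-y^*\|^2$, we obtain (6). $\square$

## 4. Alternative Proofs

**Convex summands.** Iteration (3) is alternating projection between $A$ and $x-B$. Its convergence theory goes back to Cheney & Goldstein (1959), and geometric rates under strong convexity go back to Gubin et al. (1967). Lange et al. prove that the iteration map is paracontractive and invoke the convergence theorem of Elsner et al. (1992). They then identify its fixed points with solutions and establish a local contraction estimate.

A shorter route is available. Outside the $\delta$-neighborhood of a strongly convex set of radius $R$, projection onto the set has Lipschitz constant $R/(R+\delta)$ (Balashov & Golubev, 2012; Balashov, 2018). Balashov & Biglov (2024) obtain a related Lipschitz estimate and a linear rate for alternating projections from a supporting ball condition. Theirs is the closest earlier setting we know.

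Written out in full, the contraction route applies strong convexity and (2) at two different projections and combines the results through Cauchy–Schwarz. It then composes with the other projection, which must be known to be nonexpansive, and relates a fixed point of the composition to (P). Section 2.1 applies strong convexity at one projection. The rate then follows from the triangle inequality and convexity on a segment, without reference to a solution or a limit. The supporting ball is classical, and our contribution is its use in Lemma 2.2, which we have not seen elsewhere.

The contraction route is also short, and it gives the better factor $q$ for the iterates where ours is $\sqrt q$. The theorem of Lange et al. specifies no factor. Measuring progress over a strongly convex set by objective values is familiar from the conditional gradient method (Levitin & Polyak, 1966). The interpolation in Proposition 2.1 is Stewart's theorem from plane geometry.

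**Nonconvex summands.** Theorem 3.1 follows from Theorem 9 of Attouch et al. (2010, arXiv numbering) and the nonsmooth Łojasiewicz inequality of Bolte et al. (2007). That route first derives the inequality from subanalytic geometry. It then constructs limiting subgradients and studies the set of limit points. Finally, it either traps the iterates near one limit point or makes the inequality uniform over all of them, as in Bolte et al. (2014) and Lange et al. Section 3 goes directly from curve selection to finite length and omits these stages.

Two ideas in Section 3 are borrowed. Following a curve through the least steep points of the level sets is the *talweg* method behind the KL inequality (Kurdyka, 1998; Bolte et al., 2010). The closing summation is that of Attouch et al. The simplification comes from placing the talweg in the compact set of algorithm steps, where ordinary differentiation suffices.

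## 5. A Consequence and Two Examples

**Points of the sum.** Lemma 2.2 remains informative when $\delta=0$, where the Lipschitz constant $R/(R+\delta)$ equals one. It gives $r_{n+1}\le r_n/(1+\alpha r_n)$. Hence $r_{n+1}\le1/(\alpha n)$ for every $x\in A+B$, including boundary points.

**Equality in the key estimate.** Let $A$ be a ball of radius $R$, let $B$ be a half-space with $b$ on its boundary, and let $x\notin A+B$. Then $o$ is the center of $A$, and $\operatorname{dist}(\cdot,B)$ rises linearly from $0$ to $\delta+R$ along the segment from $b$ to $x-o$. Thus (4) is an equality.

**More than two summands.** Theorem 2.1 concerns two sets, as does the original statement. With three, one strongly convex summand is not enough. In $\mathbb R^3$ take

$$
A=\{(\xi,\eta,0):\xi^2+(\eta-1)^2\le1\},\qquad B=\mathbb R\times\{0\}\times\{0\},\qquad x=(0,0,1).
$$

Write $a_n=(\xi_n,\eta_n,0)$ and start with $\xi_0\ne0$. Then (3) gives $\xi_{n+1}^{-2}=\xi_n^{-2}+1$. The second coordinate of $a_n+b_n$ is $\eta_n\sim1/(2n)$, while the closest point is the origin. Adding the summand $\{0\}$, which satisfies Definition 2.1, leaves these sublinear iterates unchanged.

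## 6. Discussion

Both convergence theorems reduce to the convexity of a function of one variable. For convex summands, this function is the distance to one set along the line of the residual, and a chord gives the linear rate. For subanalytic summands, it is the objective along an arc of shortest steps, and a tangent gives finite length. The first proof uses only elementary Euclidean geometry. The second also needs definability and curve selection, on which the KL route depends as well.
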